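# Forward-Backward Training of Infinitely Wide Extreme Learning Machines: Exact Asymptotics and Acceleration by Growing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward methods in $L^2$ for the LASSO problem of an extreme learning machine with infinitely many hidden nodes. We assume that the features are $C^2$, that zero is not a solution, and that the dual certificate is nondegenerate. The problem then has no minimizer in $L^2$. For hidden parameters on a compact $D$-dimensional manifold without boundary, we prove three results. First, the self-adaptive method of Kankam et al. converges in the sense of measures. Its limit does not depend on the starting point: it is the solution of least weighted $\ell^{(D+4)/(D+2)}$ norm. Its objective error is at least of order $n^{-2/(D+2)}$. Second, a self-adaptive forward-backward method with unbounded step sizes has error $O(1/n)$ in every dimension. Third, if the active features are also linearly independent and all carry weight, then the relaxed forward-backward method with a suitable problem-dependent schedule has error $O(\exp(-c\sqrt n))$. Weaker forms of the first two results are proved for parameters in a cube.

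*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C48.

## 1. Introduction and Preliminaries

Many models in inverse problems and machine learning take the form
$$\min_{e\in\mathbb H}\ \Phi(e)=F(e)+G(e),\tag{1.1}$$
where $\mathbb H$ is a real Hilbert space, $F$ is smooth and convex, and $G$ is proper, lower semicontinuous and convex. Put $T_\eta e=\operatorname{prox}_{\eta G}(e-\eta\nabla F(e))$ and $d_n=T_{\eta_n}e_n$. The forward-backward algorithm takes $e_{n+1}=d_n$.

In 2000, Tseng [18] introduced the correction $e_{n+1}=e_n-E_n$, where
$$E_n=e_n-d_n-\eta_n(\nabla F(e_n)-\nabla F(d_n)).$$
In 2005, Combettes and Wajs [6] studied the relaxed iteration
$$e_{n+1}=e_n+\theta_n(d_n-e_n),\qquad 0<\theta_n\le1.\tag{1.2}$$
Recently, Kankam et al. [14] proposed the self-adaptive scheme
$$
\begin{aligned}
e_{n+1}&=e_n-\sigma\theta_nE_n,\qquad \theta_n=\frac{(1-\mu(1+\ell_n))\|d_n-e_n\|^2}{\|E_n\|^2},\\
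\eta_{n+1}&=\min\Big\{\frac{\mu(1+\ell_n)\|d_n-e_n\|}{\|\nabla F(d_n)-\nabla F(e_n)\|},\ (1+\ell_n)\eta_n+\delta_n\Big\},
\end{aligned}\tag{1.3}
$$
where $\mu\in(0,1)$, $\sigma\in(0,2)$, and $(\ell_n)$, $(\delta_n)$ are nonnegative and summable. They proved weak convergence when a minimizer exists. Their experiments concern a problem in $L^2$ and the LASSO training of an extreme learning machine (ELM) [12].

These two settings meet when the hidden layer is infinitely wide. Let $\Theta$ be a compact smooth manifold of dimension $D\ge1$ without boundary, or the cube $[-1,1]^D$. Let $\nu$, the law of the hidden parameters, be a probability measure on $\Theta$ with a positive continuous density. Let $a\in C^2(\Theta;\mathbb R^N)$ list the responses of a hidden node to $N$ samples, let $b\in\mathbb R^N$ list the targets, and let $\lambda>0$. From now on,
$$\mathbb H=L^2(\nu),\quad Ae=\int a\,e\,d\nu,\quad F(e)=\tfrac12|Ae-b|^2,\quad G(e)=\lambda\|e\|_1.\tag{1.4}$$
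Replacing $\nu$ by the empirical measure of finitely many nodes gives the training problem of [14].

For the LASSO in $\ell^2$, forward-backward iterates converge strongly [7] and even linearly [10]. The solutions of (1.4), however, are typically sums of Dirac masses [9], which lie outside $\mathbb H$. The closest earlier work is that of Chizat [4]. For constant steps he proved the error bound $O(n^{-2/(D+2)})$, and $O(n^{-4/(D+2)})$ with inertia, and he gave examples attaining these rates. See also Chambolle and Tovey [3]. To remove $D$ from the exponent, Chizat replaced the Hilbert norm by an entropy and obtained $O(n^{-1}\log n)$, or $O(n^{-2}\log n)$ with inertia.

These bounds need no nondegeneracy. They do not tell whether the iterates converge when there are several solutions, or what adaptive steps can achieve. Under nondegeneracy, linear rates are known for methods that move or insert nodes [5, 16], whereas an ELM keeps its nodes fixed. On general smooth convex problems, predetermined long steps give a polynomial gain [2], and for gradient descent no more than that [13].

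We use the following known facts.

**Lemma 1.1** (cf. [1, Chapter 10]). *Let $e,z\in\mathbb H$, $\eta>0$ and $d=T_\eta e$. Then*
$$\|d-z\|^2+2\eta(\Phi(d)-\Phi(z))\le\|e-z\|^2-\|d-e\|^2+\eta|A(d-e)|^2.\tag{1.5}$$
*Moreover, $\|T_\eta e-e\|/\eta$ is nonincreasing in $\eta$, and $T_\eta$ is nonexpansive for $\eta\le2/\|A\|^2$.*

**Lemma 1.2** ([14, Lemma 2.2]). *The step sizes in (1.3) converge to a positive limit.*

**Highlights of this research.** Under the nondegeneracy assumption (ND) below:

- We find the asymptotic shape of the iterates and the sharp constant in the error bound for a class of methods that contains (1.3). If $\Theta$ has no boundary, we identify the solution that (1.3) selects.
- We show that the deterioration of the rate with $D$ is caused by bounded steps. Growing steps give $O(1/n)$ if $\Theta$ has no boundary, and $O(n^{-1/3})$ on the cube.
- If $\Theta$ has no boundary and the active features are independent and all carry weight, a choice of the two scalars in (1.2) gives $O(\exp(-c\sqrt n))$. To our knowledge, only polynomial rates were known for proximal gradient methods on (1.4).

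Section 2 contains the theorems and their proofs, Section 3 gives examples, and Section 4 concludes.

## 2. Main Theorems

Let $p_*$ be the projection of $b$ onto $\{p:\max_\Theta|\langle a,p\rangle|\le\lambda\}$. We assume $p_*\ne b$, since otherwise $e=0$ is a solution. Put
$$h=\lambda-|\langle a,p_*\rangle|\ge0.$$
Throughout this section we impose the following condition, which is customary for sparse problems over measures [5, 9, 16].

**(ND)** At each zero $\omega_j$ of $h$, in local coordinates $(u,v)\in\mathbb R^{D-k_j}\times[0,\infty)^{k_j}$ centred at $\omega_j$, the matrix $\nabla_u^2h$ is positive definite and all $\partial_{v_i}h$ are positive.

The zeros are then isolated, so there are finitely many. If $\Theta$ has no boundary, every $k_j$ is $0$. With $\varrho_j$ the density of $\nu$ at $\omega_j$ in these coordinates, define
$$\alpha_j=\frac{D+k_j}2,\qquad V_j=\frac{(2\pi)^{(D-k_j)/2}\varrho_j}{\Gamma(1+\alpha_j)\sqrt{\det\nabla_u^2h(\omega_j)}\ \prod_i\partial_{v_i}h(\omega_j)},$$
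$$\alpha=\max_j\alpha_j,\qquad \underline\alpha=\min_j\alpha_j,\qquad\beta=\frac1{1+\alpha}.$$

Let $\varsigma_j$ be the sign of $\langle a(\omega_j),p_*\rangle$ and let $a_j=\varsigma_ja(\omega_j)$. The vectors $a_j$ generate the normal cone at $p_*$, so
$$\mathcal M=\Big\{m\ge0:\ \sum_jm_ja_j=b-p_*\Big\}$$
is nonempty. It is compact, because $\lambda\sum_j m_j=\langle p_*,b-p_*\rangle$ on $\mathcal M$. Fix a minimizer $m^*$ over $\mathcal M$ of
$$\mathcal J(m)=\sum_{j:\ \alpha_j=\alpha}\Big(\frac{1+\alpha}{V_j}\Big)^\beta m_j^{1+\beta},$$
and put $\mathcal J_*=\mathcal J(m^*)$ and $C_*=\frac{\alpha}{\alpha+2}\mathcal J_*$. If all $k_j$ are equal, then $m^*$ is unique and $C_*>0$.

Multiplying both $a$ and $e$ by the sign of $\langle a,p_*\rangle$, with $\operatorname{sign}0=1$, changes neither the problem nor the algorithms. In the proofs we therefore assume $\langle a,p_*\rangle=\lambda-h\ge0$. The map $a$ remains bounded, and it is $C^2$ near each $\omega_j$.

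Write $p(e)=b-Ae$ and $\mathcal E(e)=\Phi(e)-\langle b,p_*\rangle+\frac12|p_*|^2$. Expanding the square gives
$$\mathcal E(e)=\tfrac12|p(e)-p_*|^2+\Lambda(e),\tag{2.1}$$
where
$$\Lambda(e)=G(e)-\langle p_*,Ae\rangle=\int\big(he_++(2\lambda-h)e_-\big)\ge\int h|e|.$$
All integrals over $\Theta$ are taken with respect to $\nu$. Since $h>0$ almost everywhere and $p_*\neq b$, we have $\mathcal E>0$ on $\mathbb H$. By (2.2) below, $\inf\mathcal E=0$. Thus $\mathcal E$ is the objective error, and (1.4) has no minimizer in $\mathbb H$. The same identity shows that the minimizers among signed measures are, in the original signs, the sums $\sum_j\varsigma_jm_j\delta_{\omega_j}$ with $m\in\mathcal M$.

Partition $\Theta$ into Borel sets $U_j$ such that $U_j$ is a neighbourhood of $\omega_j$. Put
$$B=\max|a|,\qquad h_p=\lambda-\langle a,p\rangle,\qquad \rho_j(p)=-\inf_{U_j}h_p.$$
The letter $C$ denotes positive constants that may change from line to line.

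**Lemma 2.1.**

1. *On $U_j$ we have $|a-a_j|\le C\sqrt h$.*
2. *As $s\downarrow0$, we have $\nu(U_j\cap\{h<s\})\sim V_js^{\alpha_j}$ and $\int_{U_j}(a-a_j)(s-h)_+=o(s^{\alpha_j+3/2})$.*
3. *For $p$ near $p_*$ and $0<s\le3$, the measure of $U_j\cap\{h_p+\rho_j(p)\le s\}$ lies between $s^{\alpha_j}/C$ and $Cs^{\alpha_j}$.*

*Proof.* Outside a small coordinate box around $\omega_j$, the function $h$ is bounded away from zero on $U_j$. As $(u,v)\to0$,
$$h(u,v)=(1+o(1))\big(\tfrac12\langle\nabla_u^2h(\omega_j)u,u\rangle+\langle\nabla_vh(\omega_j),v\rangle\big).$$
This gives (1). For (2), use the dilation $(u,v)\mapsto(\sqrt s\,u,sv)$, whose Jacobian is $s^{\alpha_j}$, and dominated convergence. After the dilation, $(a-a_j)/\sqrt s$ tends to a linear function of $u$, while $h/s$ tends to a function that is even in $u$. Hence the leading term of the integral vanishes.

For $p$ near $p_*$, the derivatives $\partial_{v_i}h_p$ are uniformly positive in the box. Also, $h_p(\cdot,0)$ is uniformly strongly convex there, and its minimizer $u(p)$ tends to $0$ as $p\to p_*$. Hence $h_p+\rho_j(p)$ is uniformly comparable to $|u-u(p)|^2+|v|$ in the box, which gives (3). □

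### 2.1. The shape and the limit of the iterates

For $t>0$, define a function $y_t$ and numbers $s_j(t)\ge0$ by
$$y_t=t\,(s_j(t)-h)_+\ \text{ on }U_j,\qquad \int_{U_j}y_t=m_j^*.$$
Single bumps of this type occur in the examples of [4], from which we also take the idea of testing with approximate minimizers.

Let $c_j=((1+\alpha)m_j^*/V_j)^\beta$ if $\alpha_j=\alpha$, and $c_j=0$ otherwise. Thus $\mathcal J_*=\sum_jc_jm_j^*$. By Lemma 2.1(2),
$$\int_{U_j}(s-h)_+\sim\frac{V_js^{\alpha_j+1}}{\alpha_j+1},\qquad\int_{U_j}(s-h)_+^2\sim\frac{2V_js^{\alpha_j+2}}{(\alpha_j+1)(\alpha_j+2)}.$$
Hence $s_j(t)=O(t^{-1/(1+\alpha_j)})$ and $s_j(t)=(c_j+o(1))t^{-\beta}$. The same lemma gives $|p(y_t)-p_*|^2=o(t^{-\beta})$. Since $\Lambda(y_t)=\sum_j m_j^*s_j(t)-\|y_t\|^2/t$, we obtain
$$\|y_t\|^2=\Big(\frac{2\mathcal J_*}{\alpha+2}+o(1)\Big)t^{1-\beta},\qquad \mathcal E(y_t)=\Lambda(y_t)+o(t^{-\beta})=(C_*+o(1))t^{-\beta}.\tag{2.2}$$

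We consider sequences that satisfy, for some $\kappa>0$ and $\gamma_n>0$, for all large $n$ and all $z\in\mathbb H$,
$$\|e_{n+1}-z\|^2+2\gamma_n(\Phi(d_n)-\Phi(z))+\kappa\|e_n-d_n\|^2\le\|e_n-z\|^2.\tag{2.3}$$
Inequalities of this kind are familiar from inexact proximal methods [17].

**Theorem 2.2.** *Assume (ND) and (2.3). Let $t_1>0$ and $t_{n+1}=t_n+\gamma_n$, and suppose that $t_n\to\infty$ and $\gamma_n/t_n\to0$. Then:*

1. *$\|e_n-y_{t_n}\|^2+\|d_n-y_{t_n}\|^2=o(t_n^{1-\beta})$.*
2. *$\liminf_n t_n^\beta\mathcal E(d_n)=C_*$. If $(\Phi(d_n))$ is nonincreasing, this lower limit is a limit.*
3. *If all $k_j$ are equal and $\mathcal E(d_n)\to0$, then the measures $d_n\nu$ converge weak-star to $\sum_j\varsigma_jm_j^*\delta_{\omega_j}$.*

*Proof.* After discarding finitely many terms, (2.3) holds for all $n$. Sum it with $z=y_{t_{n+1}}$ and use (2.2). This gives
$$\|e_n\|^2+\|d_n\|^2\le Ct_n^{1-\beta},\qquad\sum_{k\le n}\gamma_k\mathcal E(d_k)\le\Big(\frac{C_*}{1-\beta}+o(1)\Big)t_n^{1-\beta}.\tag{2.4}$$

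Write $t=t_n$, $t'=t_{n+1}$ and $w=(y_{t'}-y_t)/\gamma_n$. We claim that $-w$ acts as an approximate subgradient at $y_{t'}$:
$$\mathcal E(d_n)-\mathcal E(y_{t'})+\langle w,d_n-y_{t'}\rangle\ge-o(t^{-\beta}).\tag{2.5}$$

If $m_j^*>0$, then $s_j$ is decreasing and locally Lipschitz. Differentiating its defining equation gives, almost everywhere,
$$\frac{d}{dt}(ts_j)=s_j-\frac{\int_{U_j}(s_j-h)_+}{\nu(U_j\cap\{h<s_j\})}\in[0,s_j].$$
Put $\bar s_j=(t's_j(t')-ts_j(t))/\gamma_n$. Since $t'/t\to1$, we get for every $j$
$$0\le\bar s_j\le s_j(t),\qquad \bar s_j=((1-\beta)c_j+o(1))t^{-\beta}.$$
On $U_j$, the function $w$ vanishes where $h\ge s_j(t)$, and $|w|\le s_j(t)$. Moreover $w+h\ge\bar s_j$ on $U_j$, with equality where $y_{t'}>0$. Consequently,
$$\|w\|^2\le Ct^{-1-\beta},\qquad\mathcal E(y_{t'})+\langle w,y_{t'}\rangle=((1-\beta)\mathcal J_*+o(1))t^{-\beta}.\tag{2.6}$$

The set $\mathcal M$ is polyhedral, so there is a Lagrange multiplier $\xi\in\mathbb R^N$ such that $\langle a_j,\xi\rangle\le c_j$, with equality when $m_j^*>0$. Thus $\langle\xi,b-p_*\rangle=\mathcal J_*$. Put
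$$\zeta=(1-\beta)t^{-\beta}\xi,\qquad f=(\langle a,\zeta\rangle-h-w)_+.$$
We estimate $f$ on $U_j$ by Lemma 2.1.

- If $\alpha_j=\alpha$, then $f$ vanishes outside $\{h\le Ct^{-\beta}\}$ and is uniformly $o(t^{-\beta})$ on that set. Hence $\int_{U_j}f^2=o(t^{-1-\beta})$.
- If $\alpha_j<\alpha$, then $f\le Ct^{-\beta}\sqrt h$, and $f$ vanishes where $h>\max\{s_j(t),Ct^{-2\beta}\}$. Since $2\beta\ge\frac2{D+1}>\frac1{1+\alpha_j}$, we get $\int_{U_j}f^2\le Ct^{-1-2\beta}$.

Thus $\|f\|^2=o(t^{-1-\beta})$. Now insert $\frac12|p-p_*|^2\ge\langle\zeta,p-p_*\rangle-\frac12|\zeta|^2$ into (2.1). For large $n$ we have $2\lambda-h-w+\langle a,\zeta\rangle\ge0$, so the negative part of $d_n$ may be dropped. By (2.4),
$$\mathcal E(d_n)+\langle w,d_n\rangle\ge\langle\zeta,b-p_*\rangle-\tfrac12|\zeta|^2-\|f\|\|d_n\|=((1-\beta)\mathcal J_*-o(1))t^{-\beta}.$$
Together with (2.6), this proves (2.5).

For any $z,z'$ we have $\|e_n-z'\|^2\le\|e_n-z\|^2-2\langle z'-z,e_n-z'\rangle$. So (2.3) at $z'$ and Young's inequality give
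$$
\begin{aligned}
\|e_{n+1}-z'\|^2+\tfrac\kappa2\|e_n-d_n\|^2\le{}&\|e_n-z\|^2+\tfrac2\kappa\|z'-z\|^2\\
&-2\big[\gamma_n(\Phi(d_n)-\Phi(z'))+\langle z'-z,d_n-z'\rangle\big].
\end{aligned}\tag{2.7}
$$
Take $z=y_t$ and $z'=y_{t'}$. By (2.5), (2.6) and $\gamma_n=o(t_n)$, the right side is at most $\|e_n-y_{t_n}\|^2+\gamma_n\,o(t_n^{-\beta})$. Summation proves (1).

By (1) and (2.6), the inner product in (2.5) is $o(t^{-\beta})$. Hence $\liminf t_n^\beta\mathcal E(d_n)\ge C_*$. Now (2.4) forces equality, both here and asymptotically in the second estimate of (2.4). Suppose that the values are nonincreasing, and fix $x\in(0,1)$. Summing over those $k\le n$ with $t_k\ge xt_n$ gives
$$\limsup_n t_n^\beta\mathcal E(d_n)\le C_*\frac{1-x^{1-\beta}}{(1-\beta)(1-x)}.$$
Letting $x\uparrow1$ proves (2).

If all $k_j$ are equal, the set $\{y_{t_n}>0\}$ has measure $O(t_n^{\beta-1})$. By (1) and the Cauchy–Schwarz inequality, the integral of $|d_n-y_{t_n}|$ over this set tends to zero. If $\mathcal E(d_n)\to0$, then also
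$$\lambda\|d_n\|_1=\Lambda(d_n)+\langle p_*,Ad_n\rangle\to\lambda\sum_jm_j^*=\lambda\|y_{t_n}\|_1.$$
Hence $\|d_n-y_{t_n}\|_1\to0$, which proves (3). □

**Corollary 2.3.** *Assume (ND). Consider any well-defined run of (1.3), or a run of Tseng's method or of the forward-backward method with $0<\inf\eta_n\le\sup\eta_n<1/\|A\|^2$.*

1. *If $\mathcal J_*>0$, then $0<\liminf_n n^\beta\mathcal E(d_n)<\infty$.*
2. *If all $k_j$ are equal, then $d_n\nu\to\sum_j\varsigma_jm_j^*\delta_{\omega_j}$ weak-star.*

*Proof.* We first check (2.3). For the forward-backward method it follows from (1.5), with $\gamma_n=\eta_n$. For the other two methods, note that $E_n/\eta_n\in\partial\Phi(d_n)$. So a step $e_{n+1}=e_n-\tau_nE_n$ satisfies (2.3) with $\gamma_n=\tau_n\eta_n$, provided that
$$2\tau_n\langle E_n,e_n-d_n\rangle-\tau_n^2\|E_n\|^2\ge\kappa\|e_n-d_n\|^2.$$
For Tseng's method, the left side is at least $(1-\eta_n^2\|A\|^4)\|e_n-d_n\|^2$. For (1.3), Lemma 1.2 gives $\|E_n-(e_n-d_n)\|\le(\mu+o(1))\|e_n-d_n\|$. Hence $\theta_n$ eventually lies between two positive constants, and the left side is at least $\sigma\theta_n((2-\sigma)(1-\mu)-o(1))\|e_n-d_n\|^2$.

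In all three cases $\gamma_n$ eventually lies between two positive constants. After discarding the initial terms, Theorem 2.2(2) gives (1).

For (2), we show that $\mathcal E(d_n)\to0$. Let $z_{n+1}=\operatorname{prox}_{\gamma_n\Phi}z_n$. Since $\Phi\ge0$, we have $\sum\|z_{n+1}-z_n\|^2<\infty$. For $z=z_n$ and $z'=z_{n+1}$, the bracket in (2.7) is nonnegative, so $\sum\|e_n-d_n\|^2<\infty$. Using (2.3) at the indices $n$ and $n+1$ with $z=d_n$, we get
$$2\gamma_{n+1}(\Phi(d_{n+1})-\Phi(d_n))\le\|e_{n+1}-d_n\|^2\le\|e_n-d_n\|^2.$$
Thus $\mathcal E(d_n)$ converges, and its limit is zero by Theorem 2.2(2). □

### 2.2. Self-adaptive steps without summability

The curvature of $F$ along a step is at most $B^2$ times the measure of the support of that step. The next lemma shows that the supports shrink as the residual decreases.

**Lemma 2.4.** *There are $\varepsilon_0,C>0$ with the following property. Let $\mathcal E(e)\le\varepsilon_0$, $\eta>0$, $p=p(e)$, $d=T_\eta e$, $\Delta=d-e$ and $S=\{d\ne0\}$. Put $P=\langle p,A\Delta\rangle+G(e)-G(d)$. Then*
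$$|\Delta|\ge\tfrac\eta3|h_p|\ \text{ on }S\cup\{h_p<0\},\qquad P\ge\frac{\|\Delta\|^2}\eta,\qquad P\ge\tfrac13\int|h_p||\Delta|.\tag{2.8}$$
*If $s>0$ and $\|\Delta\|^2\le\eta^2s^{2+\underline\alpha}$, then*
$$\nu\{h_p\le s\}+\nu(S)\le Cs^{\underline\alpha}.\tag{2.9}$$
*If in addition all $k_j$ are equal, then $\rho_j(p)\le Cs$ for every $j$.*

*Proof.* Choose $\varepsilon_0$ so that Lemma 2.1(3) applies, $\rho_j(p)\le1$, and $\langle a,p\rangle\ge-\lambda/2$. Then $\big|\lambda-|\langle a,p\rangle|\big|\ge|h_p|/3$. Pointwise, $\Delta/\eta=\langle a,p\rangle-\lambda\psi$ with $\psi\in\partial|\cdot|(d)$. This gives the first inequality in (2.8). The integrand of $P$ is
$$\langle a,p\rangle\Delta+\lambda|e|-\lambda|d|=\Delta^2/\eta+\lambda(|e|-\psi e)\ge\Delta^2/\eta.$$
This gives the second inequality, and the pointwise form of the third on $S\cup\{h_p<0\}$. Elsewhere $\Delta=-e$, and the integrand is at least $(\lambda-|\langle a,p\rangle|)|e|\ge|h_p||\Delta|/3$.

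For the rest we may assume $s\le1$. By (2.8) and Chebyshev's inequality, the sets $\{h_p\le-s\}$ and $S\cap\{h_p>s\}$ have measure at most $9s^{\underline\alpha}$. If $\rho_j=\rho_j(p)\le2s$, then Lemma 2.1(3) gives $\nu(U_j\cap\{h_p\le s\})\le Cs^{\alpha_j}$. If $\rho_j>2s$, it gives
$$\nu(U_j\cap\{h_p\le s\})\le C\rho_j^{\alpha_j}\le C\nu\{h_p\le-\rho_j/2\}\le Cs^{\underline\alpha}.$$
Both remaining assertions follow. □

The following algorithm uses backtracking with step growth, as in Nesterov [15]. Compared with (1.3), the growth factor is constant, and the test uses an inner product in place of $\|\nabla F(d_n)-\nabla F(e_n)\|$. The cap $t_n/\sqrt n$ serves only to make Theorem 2.2 applicable.

**Algorithm 2.5.** (Self-Adaptive Version)

**Initialization:** Choose $\mu\in(0,1)$, $\ell>0$, $\eta_0>0$ and $e_1\in\mathbb H$. Put $t_1=\eta_0$.

**Step 1.** Let $\eta_n$ be the largest of the numbers $2^{-i}\min\{(1+\ell)\eta_{n-1},\,t_n/\sqrt n\}$, $i=0,1,\dots$, for which $d_n=T_{\eta_n}e_n$ satisfies
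$$\eta_n\langle\nabla F(d_n)-\nabla F(e_n),d_n-e_n\rangle\le\mu\|d_n-e_n\|^2.$$

**Step 2.** Put $e_{n+1}=d_n$ and $t_{n+1}=t_n+\eta_n$. Increase $n$ and return to Step 1.

**Theorem 2.6.** *Assume (ND). The first $n$ iterations of Algorithm 2.5 use $O(n)$ proximal and gradient evaluations, and*
$$\mathcal E(e_n)=O(n^{-\varkappa}),\qquad\varkappa=\frac{2+\underline\alpha}{2+2\alpha-\underline\alpha}>\frac13.$$
*If all $k_j$ are equal, then $\varkappa=1$ and $e_n\nu\to\sum_j\varsigma_jm_j^*\delta_{\omega_j}$ weak-star.*

*Proof.* Every step of size at most $\mu/B^2$ passes the test. By induction, $\eta_n\ge\min\{\eta_0,\mu/(2B^2)\}$. Hence $t_n\to\infty$, and the total number of halvings is at most $n\log_2(1+\ell)+C$.

Put $\mathcal E_n=\mathcal E(e_n)$ and $g_n=\|d_n-e_n\|/\eta_n$. By (1.5), inequality (2.3) holds with $\gamma_n=\eta_n$ and $\kappa=1-\mu$. Taking $z=e_n$ and then applying Theorem 2.2, we obtain
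$$\eta_ng_n^2\le2(\mathcal E_n-\mathcal E_{n+1}),\qquad\mathcal E_n\le Ct_n^{-\beta}.\tag{2.10}$$
Theorem 2.2 also gives the convergence of the measures.

Suppose that $n$ is large and that a halving occurs at iteration $n$. Then $\tilde d=T_{2\eta_n}e_n$ fails the test. The Cauchy–Schwarz inequality, (2.9) and Lemma 1.1 give
$$\frac\mu{2B^2\eta_n}\le\nu\{e_n\ne0\}+\nu\{\tilde d\ne0\}\le C\max\{g_{n-1},g_n\}^{2\underline\alpha/(2+\underline\alpha)}.$$
With $\chi=2/\underline\alpha$, this reads $\eta_n^{-\chi}\le C\eta_n\max\{g_{n-1},g_n\}^2$. Recall that $\eta_n\le(1+\ell)\eta_{n-1}$. So, with or without a halving,
$$\eta_n^{-\chi}\le(1+\ell)^{-\chi}\eta_{n-1}^{-\chi}+(\sqrt n/t_n)^\chi+C(\mathcal E_{n-1}-\mathcal E_{n+1}).$$
Iterate this inequality from a large index $k$, where $\eta_k^{-\chi}\le C$, and sum. By (2.10),
$$\sum_{n=2k}^{3k-1}\eta_n^{-\chi}\le C\Big((1+\ell)^{-\chi k}+k(\sqrt k/t_k)^\chi+t_k^{-\beta}\Big).$$
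Jensen's inequality now gives
$$t_{3k}\ge\sum_{n=2k}^{3k-1}\eta_n\ge C^{-1}\min\big\{(1+\ell)^k,\ \sqrt k\,t_k,\ k^{1+1/\chi}t_k^{\beta/\chi}\big\}.$$
We have $\beta/\chi<1$ and $\varkappa/\beta=(1+1/\chi)/(1-\beta/\chi)$. Thus $x_k=t_kk^{-\varkappa/\beta}$ satisfies
$$x_{3k}\ge\min\{1,\ x_k,\ C^{-1}x_k^{\beta/\chi}\}$$
for all large $k$. Hence $x_k$ is bounded away from zero along a sequence $k=3^ik_0$. Since $(t_n)$ increases, $t_n\ge n^{\varkappa/\beta}/C$, and (2.10) gives the rate. Finally, $\varkappa>1/3$ because $\alpha\le D\le2\underline\alpha$. □

### 2.3. Nearly linear convergence by relaxation

We now use both parameters of (1.2). Strongly under-relaxed steps hardly move the iterate, but they adjust $p(e)$ until one very long step becomes safe. Alternating many short steps with one long step is an idea from stiff integration [11], and it has been used for gradient descent under fourth-order growth [8].

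**Algorithm 2.7.** (Relaxed Version)

**Initialization:** Choose $c,\vartheta\in(0,1)$, $M>0$, $n_0\in\mathbb N$ and $e_1\in\mathbb H$. Make $n_0$ forward-backward steps of size $B^{-2}$, and put $t=n_0B^{-2}$.

**Step 1.** Make $2\lceil M\log t\rceil$ steps of (1.2) with $\eta_n=ct$ and $\theta_n=\vartheta t^{-\beta}$.

**Step 2.** Make one step of (1.2) with $\eta_n=ct$ and $\theta_n=1$. Replace $t$ by $(1+c)t$ and return to Step 1.

**Theorem 2.8.** *Assume (ND). Suppose that all $k_j$ are equal, that the vectors $a_j$ are linearly independent, and that all $m_j^*$ are positive. Then there are $c,\vartheta,M$, depending on the problem, such that for every $e_1$ and every sufficiently large $n_0$, Algorithm 2.7 satisfies*
$$\mathcal E(e_n)=O\big(\exp(-c'\sqrt n)\big)\quad\text{for some }c'>0.$$

*Proof.* One pass through Steps 1 and 2 is called a stage. In the stage with parameter $t$, put
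$$\varepsilon=t^{-\beta},\qquad R=\sqrt{t\varepsilon},\qquad\eta=ct=c\,\varepsilon^{-1-\alpha},\qquad\theta=\vartheta\varepsilon.$$
We choose $c$, an auxiliary constant $K$, and then $\vartheta$, $M$, $n_0$, in this order. The constants $C,C_0,K_0$ depend only on the problem. Constants $C_1$ may also depend on $c$ and $K$, and constants $C_2$ may also depend on $c$ only. Since $n_0$ is chosen last, $t$ may be assumed as large as needed.

For a point $e$, use the notation of Lemma 2.4 and put $r=A\Delta$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_j\}$, and let $r^\perp=r-\Pi r$. Define
$$
\begin{aligned}
\Psi(e)&=\max_x\Big\{\langle p,A(x-e)\rangle+G(e)-G(x)-\frac{\|x-e\|^2}{2\eta}\Big\}\\
&=P-\frac{\|\Delta\|^2}{2\eta}=G(e)-\langle p,Ae\rangle+\frac{\|d\|^2-\|e\|^2}{2\eta}.
\end{aligned}\tag{2.11}
$$
Then $P\le2\Psi(e)$, and $\Psi(e)\le\frac\eta2\|q\|^2$ for every $q\in\partial\Phi(e)$.

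*Part 1: the induction hypothesis.* We show that the first point $e$ of every stage satisfies
$$\tfrac12\|e\|^2-\langle e,z\rangle+t(\mathcal E(e)-\mathcal E(z))\le R(R+\|z\|)\ \text{ for all }z,\qquad\Psi(e)\le K\varepsilon.\tag{2.12}$$
With $z=y_t$, the first inequality and (2.2) give $\mathcal E(e)\le C_0\varepsilon$ and $\|e\|^2\le C_0R^2$.

Consider the first stage. The initial steps decrease $\Phi$, so summing (1.5) gives the first inequality once $R\ge\|e_1\|$. Likewise, the error after $\lfloor n_0/2\rfloor$ steps is at most $C\varepsilon$. The initial steps have nonincreasing lengths, and each lowers $\Phi$ by at least $B^2/2$ times its squared length. So the last one has squared length at most $C\varepsilon/t$. Its optimality condition yields $q\in\partial\Phi(e)$ with $\|q\|^2\le C\varepsilon/t$. Thus (2.12) holds if $K\ge C$.

From now on, consider a stage whose first point satisfies (2.12).

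*Part 2: estimates at one point.* Let
$$\mathcal R=\{e:\ \mathcal E(e)\le2C_0\varepsilon,\ \|e\|^2\le2C_0R^2,\ \Psi(e)\le2K\varepsilon\}.$$
For $e\in\mathcal R$, apply Lemma 2.4 with $s=\max\{\varepsilon,(P/\eta)^{1/(2+\alpha)}\}$. Lemma 2.1(1) and Young's inequality give, for every $p$,
$$h_p\ge\tfrac12h-\langle a_j,p-p_*\rangle-C|p-p_*|^2\quad\text{on }U_j.\tag{2.13}$$
Since $\langle a_j,p-p_*\rangle\le\rho_j(p)\le Cs$, we have $h\le2h_p+Cs$. By (2.8), (2.9) and $P\le\eta s^{2+\alpha}$,
$$\nu(S)\le Cs^\alpha,\qquad\int_Sh\le Cs^{1+\alpha},\qquad\|\Delta\|_1\le\frac{3P}s+Cs^{\alpha/2}\|\Delta\|\le C\sqrt{\eta s^\alpha P}.$$
Next, $(I-\Pi)a_j=0$ and $\sqrt h\le C(\sqrt s+|h_p|/\sqrt s)$. Therefore
$$|r^\perp|^2\le C\Big(\int\sqrt h\,|\Delta|\Big)^2\le C\eta s^{1+\alpha}P\le Cc^{\frac1{2+\alpha}}\max\{1,P/\varepsilon\}^{\frac{1+\alpha}{2+\alpha}}P.\tag{2.14}$$
On the other hand,
$$P=\langle p-p_*,r\rangle+\Lambda(e)-\Lambda(d)\le C\sqrt\varepsilon\,|r|+C\varepsilon.$$
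If $|\Pi r|\le\sqrt\varepsilon$, these two estimates bound $P/\varepsilon$ by $C+C(P/\varepsilon)^{1-1/(4+2\alpha)}$. Hence $P\le K_0\varepsilon$. We now fix $c$ so small that (2.14) gives
$$e\in\mathcal R,\ |\Pi r|\le\sqrt\varepsilon\quad\Longrightarrow\quad P\le K_0\varepsilon,\ \ |r^\perp|^2\le P.\tag{2.15}$$

On all of $\mathcal R$ we have $s\le C_1\varepsilon$ and $\int\sqrt h\,|e|\le(\|e\|_1\Lambda(e))^{1/2}\le C\sqrt\varepsilon$. Thus
$$
\begin{gathered}
\eta\nu(S)\le\frac{C_1}\varepsilon,\qquad\eta\int_Sh\le C_1,\qquad\|\Delta\|_1\le C_1,\\
\|\Delta\|+\|d\|\le C_1R,\qquad|r^\perp|+\int\sqrt h\,|d|\le C_1\sqrt\varepsilon.
\end{gathered}\tag{2.16}
$$
By (2.15), these bounds hold with $C_2$ in place of $C_1$ whenever $|\Pi r|\le\sqrt\varepsilon$.

*Part 3: the short steps stay in $\mathcal R$.* Let $e'=e+\tau\Delta$ with $0\le\tau\le\theta$, and mark the quantities at $e'$ by primes. The function $d$ is the soft threshold of $e+\eta A^*p$, and this argument changes by $\tau(\Delta-\eta A^*r)$. Soft thresholding is $1$-Lipschitz and is the derivative of half its own square. So the last formula in (2.11) and the convexity of $G$ give
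$$\Psi(e')-\Psi(e)\le\tau\Big(\frac{\|\Delta\|^2}\eta-P-|r|^2\Big)+\tau^2\Big(\frac{\|\Delta\|^2}{2\eta}+\big(1+B^2\eta\,\nu(S\cup S')\big)|r|^2\Big).$$
By (2.16), we can fix $\vartheta$ so that $\theta(1+2B^2\eta\nu(S))\le\frac12$ on $\mathcal R$. For $e,e'\in\mathcal R$ we then have
$$\Psi(e')\le(1+\tau^2)\Psi(e)-\tfrac\tau2|r|^2.\tag{2.17}$$
Also,
$$\mathcal E(e')\le\mathcal E(e)-\tau P+\tfrac12\tau^2|r|^2\le\mathcal E(e)+C_1\varepsilon^2,\qquad\|e'-e\|\le C_1\varepsilon R.\tag{2.18}$$
A stage has $O(\log t)$ steps, and $\varepsilon\log t\to0$. So none of the three bounds defining $\mathcal R$ can be reached for a first time along the polygonal path of Step 1. By continuity, the whole path lies in $\mathcal R$.

*Part 4: the short steps contract $\Pi r$.* Let $S_x$ be the set $S$ at the point $e+x\Delta$, and put $H_x=\eta\int_{S_x}aa^{\mathsf T}$. Integrating the derivative of soft thresholding gives
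$$r'=r-\int_0^\tau\big(H_xr+A(1_{\Theta\setminus S_x}\Delta)\big)\,dx.\tag{2.19}$$
Since $0\preceq\theta H_x\preceq I$, it follows that $|r'|\le|r|+C_1\varepsilon$.

By linear independence, there is $r_0>0$ such that $|\sum_j(m_j-m_j^*)a_j|\le3r_0$ implies $m_j\ge m_j^*/2$ for all $j$. By (2.17) and $\Psi\ge0$, we have $|r|\le r_0$ after at most $\lceil 4K/(\vartheta r_0^2)\rceil$ steps. On the rest of the path, $|r|\le2r_0$.

At such a point put $m_j=\int_{U_j}d$. Lemma 2.1(1) and (2.16) give $|\int_{U_j}a\,d-m_ja_j|\le C_1\sqrt\varepsilon$. Since $Ad=\sum_jm_j^*a_j+(p_*-p)+r$, we get $m_j\ge m_j^*/2$. Hence, for every unit vector $\zeta$ in the range of $\Pi$, some $j$ satisfies $|\int_{U_j}\langle a,\zeta\rangle d\,|\ge1/C$. By the Cauchy–Schwarz inequality,
$$\eta\int_S\langle a,\zeta\rangle^2\ge\frac\eta{C\|d\|^2}\ge\frac1{C_1\varepsilon}.$$
This bound applies to every $H_x$ on the rest of the path. Furthermore, (2.16) gives
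$$|H_xr^\perp|\le C\eta|r^\perp|\int_{S_x}\sqrt h\le C_1.$$
Applying $\Pi$ to (2.19), we conclude that
$$|\Pi r'|\le\Big(1-\frac\tau{C_1\varepsilon}\Big)|\Pi r|+C_1\tau.\tag{2.20}$$

For large $M$, this gives $|\Pi r|\le C_1\varepsilon\le\sqrt\varepsilon$ along the whole second half of the path. There (2.16), and hence (2.20), holds with $C_2$ in place of $C_1$. After increasing $M$ if necessary, the last point of Step 1 therefore satisfies
$$|\Pi r|\le C_2\varepsilon,\qquad|r^\perp|^2\le P\le K_0\varepsilon.\tag{2.21}$$
These bounds no longer depend on $K$.

*Part 5: the long step.* Step 2 replaces $(e,t)$ by $(d,t+\eta)$. We have $\Phi(d)=\Phi(e)-P+\frac12|r|^2$ and $\eta\le t$. So, by (1.5) and (2.21), this step increases the left side of the first inequality in (2.12) by at most
$$t(|r|^2-P)\le t|\Pi r|^2=o(R^2).$$
By (2.18), all of Step 1 increased it by at most $o(R)(R+\|z\|)$, uniformly in $z$. The right side grows by a factor of at least $(1+c)^{(1-\beta)/2}$. So the first inequality holds in the next stage, and in particular $\mathcal E(d)\le C_0\varepsilon$.

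Put $p^+=p(d)=p-r$. Then $\langle a_j,p^+-p_*\rangle\le\rho_j(p)+B|\Pi r|\le C_2\varepsilon$, and (2.13) gives $-h_{p^+}\le C_2\varepsilon-h/2$. There is $q\in\partial\Phi(d)$ with $q=A^*r-\Delta/\eta$ on $S$ and $|q|=(-h_{p^+})_+$ off $S$. Therefore
$$\eta\|q\|^2\le2P+C\eta\nu(S)|\Pi r|^2+C\eta|r^\perp|^2\int_Sh+\eta\int(C_2\varepsilon-h/2)_+^2\le C_2\varepsilon.$$
The second inequality in (2.12) thus holds in the next stage, provided that $K$ exceeds a constant depending only on the problem and $c$. This completes the induction.

In stage $i$, every iterate has error $O((1+c)^{-\beta i})$. The first $i$ stages contain $O(i^2)$ steps, and the theorem follows. □

## 3. Examples

### 3.1. Selection among many solutions

Let $\Theta$ be the circle with the uniform measure, and take
$$a(\omega)=\Big(\frac{2+\cos3\omega}3,\ \frac{2\sin\omega}{\sqrt3}\Big),\qquad\lambda=1,\qquad b=(470,342).$$
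Then $p_*=(1,0)$ and $h=(1-\cos3\omega)/3$. The zeros $-2\pi/3,\,0,\,2\pi/3$ are nondegenerate and have the same constant $V_j$. Their features are $(1,-1)$, $(1,0)$ and $(1,1)$, so
$$\mathcal M=\{(x,\ 127-2x,\ 342+x):\ 0\le x\le127/2\}.$$
Here $\mathcal J$ is a multiple of $\sum_jm_j^{5/3}$. Its minimizer is $m^*=(1,125,343)$, because the values $(m_j^*)^{2/3}=1,25,49$ form an arithmetic progression.

Scheme (1.3) and Algorithm 2.5 converge to this solution, whatever the starting point. The element of $\mathcal M$ with least Euclidean norm is $(0,127,342)$, which has a different support.

### 3.2. Sigmoid networks

The classifier in [14] has 23 inputs and a bias. Let $a_i(\omega)=U(\langle\omega,x_i\rangle)$, where $U$ is the sigmoid and $x_i\in\mathbb R^{24}$ are the augmented samples. Draw $\omega$ uniformly from the unit sphere, so that $D=23$. Under our assumptions, the errors are as follows.

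| Method | Objective error | Assumptions |
|---|---|---|
| Scheme (1.3) | at least of order $n^{-2/25}$ | (ND) |
| Algorithm 2.5 | $O(1/n)$ | (ND) |
| Algorithm 2.7 | $O(\exp(-c'\sqrt n))$ | those of Theorem 2.8 |

This separation occurs already for one sample with $|b|\max a>\lambda$. Since $U'>0$, the only zero of $h$ is then $x_1/|x_1|$, it is nondegenerate, and all the assumptions hold. We have not checked (ND) for the clinical data used in [14].

## 4. Conclusion

Under (ND), the LASSO problem of an infinitely wide ELM has no minimizer in its Hilbert space, yet the methods studied here have a precise asymptotic behaviour. For parameters on a manifold without boundary, scheme (1.3) forgets its starting point and selects the minimizer of $\mathcal J$. Its error is governed by the sum of its effective steps, so the summability conditions on $(\ell_n)$ and $(\delta_n)$ limit it to the rate $n^{-2/(D+2)}$. Backtracking with growing steps restores the rate $1/n$. Under the additional assumptions of Theorem 2.8, relaxation reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations.

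These results count iterations at infinite width, and their constants depend on the problem, including $D$. They do not bound the number of nodes needed to approximate that limit. Convergence without (ND), and a self-adaptive rule with the rate of Theorem 2.8, remain open.
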